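# On the number of outcomes that one set of inverse probability weights can serve

Claude

*Autonomous unpublished manuscript*

## Abstract

Observational studies with many outcomes often estimate one set of inverse probability weights, apply it to every outcome, and treat it as known. This paper determines how many outcomes $G$ one set of weights can serve when the average treatment effect in the treated (ATT) is estimated from $n$ observations.

Assume strict overlap, jointly sub-Gaussian outcomes, consistent initial weights, and separate doubly robust estimates whose remainders are uniformly $o_P(n^{-1/2})$. Then a linear program that changes each weight by at most a fixed fraction reproduces all $G$ separate estimates to within $o_P(n^{-1/2})$ if $G=o(n)$. For any $G$, it reproduces them to within $O_P[\{\log(2+G/n)/n\}^{1/2}]$.

Matching lower bounds are proved for $\log G=o(\sqrt n)$, in models with many binary covariates and a sparse logistic propensity score. They hold even for weights that use all of the outcomes. If $G$ is at least proportional to $n$, no uniformly consistent weights give root-$n$ error for every outcome, and the robust confidence interval for some outcome has worst-case coverage tending to zero. If $G/n\to\infty$, no weights of any kind improve on the rate $\{\log(G/n)/n\}^{1/2}$.

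Keywords: calibration, confounding, Huber-White sandwich variance estimator, minimax rate, multiple outcomes, observational data

## 1 Introduction

Many observational studies examine the effect of one exposure on a large collection of outcomes. Examples arise in genomics, in outcome-wide epidemiology (VanderWeele, 2017), and in analyses of health care databases, where the propensity score may involve thousands of covariates (Tian et al., 2018). Inverse probability weighting (IPW) is attractive in these settings because the weights can be computed once and then used for every outcome. Reifeis and Hudgens (2020), for instance, applied the same weights to 18,510 gene expression outcomes measured on 770 men. They showed that the robust standard error (SE), which treats the weights as known, can be too large or too small for the ATT. They also showed that stacked estimating equations correct it when the weights come from a prespecified logistic model of fixed dimension.

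When the propensity score is instead estimated by variable selection or machine learning, the error in the weights can bias the estimates by more than their SEs. The usual remedy is a separate doubly robust analysis of each outcome (Athey et al., 2018; Chernozhukov et al., 2018), which gives up the single weighted population. It is natural to ask whether this is necessary, or whether one well-chosen set of weights could do the work of all $G$ analyses.

Here it is shown that the answer changes when $G$ reaches the sample size. Suppose that overlap is strict, the outcomes are jointly sub-Gaussian, consistent initial weights are available, and the separate estimates have uniformly negligible remainders.

- If $G=o(n)$, one set of consistent, nonnegative weights is efficient for every outcome.
- If $G$ is of order $n$, root-$n$ error is attainable for every outcome, but not in general by consistent weights.
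- If $G/n\to\infty$, the error can be held to order $\{\log(G/n)/n\}^{1/2}$, and in general no weights do better.

The negative statements are proved for $\log G=o(\sqrt n)$ in two explicit models with many covariates. They do not apply to a correct propensity score model of fixed dimension.

The weights used here are a form of range-restricted calibration (Deville and Särndal, 1992). Calibration to a fixed number of fitted outcome models was developed by Wu and Sitter (2001) and Han and Wang (2013). Chan et al. (2016) and Wang and Zubizarreta (2020) let the number of balanced functions grow, though much more slowly than $n$. Su et al. (2023) debias logistic IPW for up to about $n^{2/3}$ covariates. Sun et al. (2023) study common synthetic control weights for several outcomes that share a factor structure. For a single outcome, Armstrong et al. (2020) derive optimal linear estimators and rates under norm constraints on the regression coefficients. These papers do not give the limit on the number of outcomes, or a lower bound for common weights that may depend on the outcomes.

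Several ideas in the proofs are borrowed. The factor $\log(G/n)$ is familiar from discrepancy theory (Spencer, 1985), and Lemma 1 uses the method of Gluskin (1989); see Bellec (2019) for closely related bounds. The localization argument follows Mendelson (2015). The change of measure in Lemma 2 is related to the bias-variance inequalities of Derumigny and Schmidt-Hieber (2023).

Section 2 defines the estimators, constructs the weights, and gives the lower bounds. Section 3 examines the robust SE, and Section 4 discusses implications and limitations. Proofs are in the Appendices.

## 2 Methods

### 2.1 Weighted ATT Estimators

Suppose $n$ independent copies of $(L,A,Y)$ are observed, where $L$ contains pre-exposure covariates, $A$ is a binary exposure, and $Y=(Y_1,\dots,Y_G)^T$. The distribution and $G$ may change with $n$. Let $Y_g^a$ denote a potential outcome, and assume $Y_g=Y_g^A$ and $Y_g^0\perp A\mid L$. Define
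$$h(L)=\frac{P(A=1\mid L)}{P(A=0\mid L)},\qquad b_g(L)=E(Y_g\mid L,A=0).$$
The estimand for outcome $g$ is
$$ATT_g=E(Y_g^1-Y_g^0\mid A=1)=E\{Y_g-b_g(L)\mid A=1\}.$$

Let $m$ be the number of treated individuals, $n_0=n-m$ the number of controls, and $\bar Y_{1g}$ the mean of outcome $g$ in the treated. A *set of weights* is a vector $w$, indexed by the controls, that sums to one. It may be any function of the data, including the outcomes, and its entries may be negative. Sums over $i$ run over the controls unless stated otherwise. The weighted estimator and its robust (Huber-White) SE are given by
$$\hat\tau_g(w)=\bar Y_{1g}-\bar Y_g(w),\qquad \bar Y_g(w)=\sum_i w_iY_{ig},$$
$$se_g(w)^2=\frac1{m^2}\sum_{i:A_i=1}(Y_{ig}-\bar Y_{1g})^2+\sum_i w_i^2\{Y_{ig}-\bar Y_g(w)\}^2 .$$
These may be defined arbitrarily if either group is empty.

Write $|\cdot|$ for the Euclidean norm and $\|\cdot\|$ for the operator norm. The true weights are $w_i^*=h(L_i)/\sum_{i'} h(L_{i'})$, and the error of $w$ is measured by
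$$\eta(w)=\sqrt n\,|w-w^*|.$$
The weights are called *consistent* if $\eta(w)\to0$ in probability.

The benchmark is the oracle estimator $\tilde\tau_g=\bar Y_{1g}-\tilde\mu_g$, where
$$\tilde\mu_g=\frac1m\sum_{i:A_i=1}b_g(L_i)+\sum_i w_i^*\{Y_{ig}-b_g(L_i)\}.$$
Its influence function is the efficient one when the propensity score is unrestricted (Hahn, 1998).

The upper bounds use two conditions, in which $K\ge1$ is a constant and $V=\mathrm{Var}(Y\mid A=0)$.

**(C1)** $K^{-1}\le h(L)\le K$.

**(C2)** $\mathrm{Var}(Y_g\mid A=a)\le K$ for all $g$ and $a$. Given $A=0$, every linear combination $v^T\{Y-E(Y\mid A=0)\}$ has sub-Gaussian norm at most $K(v^TVv)^{1/2}$.

Condition (C2) holds, for example, if the outcomes have bounded variances and, among controls, are linear functions of independent standardized factors with bounded sub-Gaussian norms. The correlations between outcomes are unrestricted, and $V$ may be singular. No model is assumed for $h$ or $b_g$.

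### 2.2 Calibration of the Weights

Let $w^0$ be any nonnegative initial weights. Let $\hat\mu_1,\dots,\hat\mu_G$ be any separate estimates of the means $E(Y^0_g\mid A=1)$, and put
$$r=\max_g|\hat\mu_g-\tilde\mu_g|.$$
For doubly robust estimators, $r$ is the usual remainder term, maximized over the outcomes. Conditions under which such remainders are $o_P(n^{-1/2})$ are studied by Chernozhukov et al. (2018) and, for many parameters at once, by Belloni et al. (2018).

Given $0<\varepsilon\le1$, let $\hat w$ solve the linear program
$$\text{minimize }\ \max_g|\bar Y_g(w)-\hat\mu_g|\quad\text{subject to}\quad \sum_iw_i=1,\quad |w_i-w_i^0|\le\varepsilon w_i^0\ \text{ for all } i. \tag{1}$$
The solution is nonnegative. Program (1) calibrates the observed outcomes themselves, so no covariate functions have to be chosen.

**Theorem 1.** *Assume (C1) and (C2), and let $0<\gamma<1$. There are constants $c,C>0$, depending only on $K$ and $\gamma$, such that the following holds for all $n\ge C$, $G\ge1$ and $0<\varepsilon\le1$. With probability at least $1-\gamma-P\{\eta(w^0)>c\varepsilon\}$,*
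$$\max_g|\bar Y_g(\hat w)-\hat\mu_g|\le r+\frac1n+C\left[\frac1n\log_+\left(\frac{CG}{n\varepsilon^2}\right)\right]^{1/2}, \tag{2}$$
*where $\log_+x=\max(\log x,0)$.*

The error of the initial weights does not enter the right side of (2). It only has to be small compared with $\varepsilon$, so the initial weights may converge arbitrarily slowly.

**Corollary 1.** *Assume (C1) and (C2) with fixed $K$, and suppose $r=o_P(n^{-1/2})$ and $\eta(w^0)=o_P(\varepsilon)$, where $\varepsilon$ may depend on $n$. Then $\eta(\hat w)=O_P(\varepsilon)$, and the following hold.*

*(a) If $G=o(n\varepsilon^2)$, then $\max_g|\hat\tau_g(\hat w)-\tilde\tau_g|=o_P(n^{-1/2})$.*

*(b) For any $G$, both $\max_g|\hat\tau_g(\hat w)-\tilde\tau_g|$ and each error $\hat\tau_g(\hat w)-ATT_g$ are*
$$O_P\left(\left[\frac1n\log\left(2+\frac{G}{n\varepsilon^2}\right)\right]^{1/2}\right).$$

If $G=o(n)$ and $w^0$ is consistent, part (a) applies with any fixed $\varepsilon$. It also applies when $\varepsilon\to0$ slowly enough, in which case $\hat w$ is itself consistent.

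### 2.3 Lower Bounds for Arbitrary Weights

The lower bounds use two simple scenarios. In both, $P(A=1)=1/2$ and $L\in\{-1,1\}^p$. Outcome $g$ depends on a set $S_g$ of $k$ covariates through
$$Y_g^1=Y_g^0=\beta_g^TL+Z_g,\qquad \beta_g=k^{-1/2}1_{S_g},$$
where the $Z_g$ are independent $N(0,1)$ variables, independent of $(L,A)$. Thus the exposure has no effect on any outcome. Table 1 gives the remaining details. In scenario (ii), the outcomes may greatly outnumber the covariates.

**Table 1.** The two scenarios.

| Scenario | Confounders $k$ | Covariates $p$ | Sets $S_g$ |
|---|---|---|---|
| (i) | $1$ | $G$ | $\{g\}$ |
| (ii) | $\lceil\log_2(nG)\rceil$ | $kn$ | fixed sets, chosen in Appendix B |

Under the distribution $P_{j,t}$, the covariates are uniform among controls. Among the treated, their density relative to the uniform distribution is
$$h(L)=\prod_{l\in S_j}(1+\theta L_l),\qquad \theta=\frac{t}{\sqrt{kn}} .$$
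Because each $L_l$ is binary, this is a logistic propensity score model with at most $k$ nonzero slopes. Let
$$\mathcal P=\{P_{j,t}:\ 1\le j\le G,\ 0\le t\le\sqrt{\log(nG)}\}.$$
If $\log G=o(\sqrt n)$, then $k\theta\to0$, so all propensity scores in $\mathcal P$ tend uniformly to $1/2$. The analyst may know $t$ and all of the sets $S_g$. Only the index $j$ is unknown.

**Theorem 2.** *Suppose $\log G=o(\sqrt n)$, and consider either scenario. Let $w$ be any set of weights, possibly randomized.*

*(a) Let $n^{-1/4}\le\varepsilon\le1$, suppose $G/(n\varepsilon^2)\to\infty$, and put $t^2=\log\{G/(n\varepsilon^2)\}$. If $\eta(w)=O_P(\varepsilon)$ uniformly over $\mathcal P$, then there is a sequence $j=j_n$ such that*
$$P_{j,t}\left\{\hat\tau_j(w)\ge\frac{t}{2\sqrt n}\ \text{ and }\ se_j(w)\le\sqrt{\frac tn}\right\}\to1 .$$

*(b) Suppose $G/n\to\infty$, and put $t^2=\log(G/n)$. There is a universal constant $c>0$ such that, with no condition on $w$, for all large $n$,*
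$$\max_{j,g}\ P_{j,t}\left\{|\hat\tau_g(w)|>\frac{ct}{\sqrt n}\right\}\ge\frac1{100}.$$

In part (a), the Wald statistic for outcome $j$ diverges although $ATT_j=0$. The case $\varepsilon=1$ covers all weights with $\sum_iw_i^2=O_P(1/n)$ uniformly over $\mathcal P$, that is, all weights whose effective sample size is of order $n$.

**Corollary 2.** *In either scenario, suppose $\log G=o(\sqrt n)$ and $\liminf G/n>0$. If $w$ is consistent uniformly over $\mathcal P$, then there is a sequence of distributions in $\mathcal P$ and of outcomes $j$ along which $\sqrt n\{\hat\tau_j(w)-ATT_j\}\to\infty$ in probability. Along this sequence, the robust Wald interval at any fixed level has coverage tending to zero.*

The reason is that outcome $j$ has an imbalance of only $t/\sqrt n$. Many other outcomes show an imbalance of that size by chance, and $n$ weights cannot correct all of them.

### 2.4 Asymptotic Calculations

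Appendix B verifies that, when $\log G=o(\sqrt n)$, both scenarios satisfy the hypotheses of Corollary 1 uniformly over $\mathcal P$, for every $\varepsilon\in[n^{-1/4},1]$. The upper and lower bounds therefore apply to the same problem. They agree up to constants, in both $G$ and $\varepsilon$, whenever $G/(n\varepsilon^2)\to\infty$. Table 2 summarizes the results.

**Table 2.** Error of one set of weights. The second column is under the hypotheses of Corollary 1. The third column holds in both scenarios when $\log G=o(\sqrt n)$.

| Number of outcomes | Attained for each outcome | Limit |
|---|---|---|
| $G=o(n)$ | Equivalence to the efficient estimator, with consistent weights | – |
| $G\asymp n$ | $O_P(n^{-1/2})$, with $\varepsilon$ fixed | No uniformly consistent weights attain this rate |
| $G/n\to\infty$ | $O_P[\{\log(G/n)/n\}^{1/2}]$, with $\varepsilon$ fixed | No weights improve this rate |

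## 3 Treating the Weights as Known

Calibration changes the robust SEs very little. For every outcome,
$$|se_g(\hat w)-se_g(w^0)|\le\varepsilon\,(1+2\sqrt n\,|w^0|)\,se_g(w^0). \tag{3}$$
In the setting of Corollary 1(a), however, the estimator has the efficient variance. This generally differs from the known-weights variance, as in the comparison of Reifeis and Hudgens (2020). Intervals should then use the SEs from the separate analyses, which remain valid because the estimates agree to $o_P(n^{-1/2})$.

When the outcomes are numerous and weakly correlated, the situation is different for most of them.

**Theorem 3.** *Assume (C1) and (C2) with fixed $K$. For any weights with $\eta(w)=O_P(1)$,*
$$\frac nG\sum_{g=1}^G\Big[\{\hat\tau_g(w)-\hat\tau_g(w^*)\}^2+\{se_g(w)-se_g(w^*)\}^2\Big]=\eta(w)^2\,O_P\left(1+\frac{n\|V\|}{G}\right).$$

Suppose $G$ is at least of order $n\|V\|$. Then any consistent weights, however obtained, behave like known weights for all but a vanishing fraction of the outcomes. For those outcomes, both the estimate and its robust SE agree with their known-weights versions to $o_P(n^{-1/2})$. In scenario (i), $V=2I$, so this conclusion and Corollary 2 hold together. Treating consistent weights as known is then correct for most outcomes, but cannot be guaranteed for all of them.

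## 4 Discussion

Under the conditions above, one set of weights can replace separate efficient analyses of $o(n)$ outcomes. With more outcomes and many potential confounders, there is a cost that no method of estimating the weights avoids. For a larger collection, Corollary 1 suggests dividing the outcomes into batches of size $o(n)$ and calibrating once per batch.

The lower bounds concern the worst single outcome. They do not show that a multiplicity correction must fail, since the largest of $G$ errors can be of order $\{(\log G)/n\}^{1/2}$ even with known weights. They also require many covariates. The gene expression analysis of Reifeis and Hudgens (2020) used a small prespecified propensity score model, and their stacked estimating equations remain appropriate if that model is correct.

The upper bound has limitations as well. The calibrated weights use the outcomes, condition (C2) excludes very rare binary outcomes, and the constants have not been optimized. Finite-sample performance was not studied.

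## Appendix A. Accuracy of the Calibrated Weights

For a bounded symmetric set $T$ containing $0$, let $\mathrm{rad}(T)=\sup_{x\in T}|x|$ and $\omega(T)=E\sup_{x\in T}x^T\xi$, where $\xi$ is standard normal. The proofs use three published facts.

**(F1)** If $X$ has $N$ independent isotropic rows with sub-Gaussian norm at most $K$, then
$$E\sup_{x\in T}|Xx|^2\le C_K\{N\,\mathrm{rad}(T)^2+\omega(T)^2\}.$$
This follows by integrating the tail bound in Theorem 1.4 of Liaw et al. (2017).

**(F2)** If the random vector $\zeta$ has sub-Gaussian norm at most $K$, then $E\sup_{x\in T}|x^T\zeta|\le CK\omega(T)$. This is Talagrand's comparison inequality (Liaw et al., 2017, Theorem 4.1).

**(F3)** For a centered normal vector, the probability of an intersection of symmetric slabs is at least the product of their probabilities (Šidák, 1967).

Write $V=FF^T$, where $F$ has full column rank and rows $f_g^T$. The case $V=0$ is trivial. Among controls,
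$$Y_g=E(Y_g\mid A=0)+f_g^TU,$$
where $U$ has mean zero, is isotropic, and has sub-Gaussian norm at most $K$. Also $|f_g|^2\le K$. Let $\mathcal K$ be the convex hull of $\pm f_1,\dots,\pm f_G$, and let $T_\delta=\{f\in\mathcal K:|f|\le\delta\}$.

**Lemma 1.** *For all $x\ge0$ and $\delta>0$,*
$$\omega(T_\delta)\le x\sqrt K+2\delta\sqrt G\,e^{-x^2/4}.$$

*Proof.* The dimension of $U$ is at most $G$, so $\omega(T_\delta)\le\delta\sqrt G$. This covers $x\le1$.

For $x>1$, let $\mathcal C=\{y:\max_g|f_g^Ty|\le x\sqrt K\}$. By (F3),
$$P(\xi\in\mathcal C)\ge(1-e^{-x^2/2})^G\ge\exp(-2Ge^{-x^2/2}).$$
The distance $\Delta$ from $\xi$ to $\mathcal C$ is a 1-Lipschitz function of $\xi$. Gaussian concentration gives $P(\Delta=0)\le\exp\{-(E\Delta)^2/2\}$, so $E\Delta\le2\sqrt Ge^{-x^2/4}$. Finally, $f^T\xi\le x\sqrt K+\delta\Delta$ for every $f\in T_\delta$. ∎

### Proof of Theorem 1

For $n\ge C$, (C1) implies that $m$ and $n_0$ both exceed $n/(2+2K)$ with probability at least $1-\gamma/4$. Condition on such a value of $(A_1,\dots,A_n)$. The treated and the controls are then two independent i.i.d. samples.

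*Step 1: duality.* Let
$$B(L)=E(U\mid L,A=0),\qquad \nu=E\{B(L)\mid A=1\},\qquad d=w^0-w^*.$$
Let $\mathcal W$ be the feasible set of (1). For $w\in\mathcal W$,
$$\tilde\mu_g-\bar Y_g(w)=f_g^T\Big\{z-\sum_i(w_i-w_i^0)U_i\Big\},$$
where
$$z=z_1-\sum_id_iU_i,\qquad z_1=\frac1m\sum_{i:A_i=1}\{B(L_i)-\nu\}-\sum_iw_i^*\{B(L_i)-\nu\}.$$
Both $\mathcal W$ and $\mathcal K$ are convex and compact, so the minimax theorem gives
$$\min_{w\in\mathcal W}\max_g|\tilde\mu_g-\bar Y_g(w)|=\max_{f\in\mathcal K}\{f^Tz-H(f)\}, \tag{4}$$
where $H(f)=\max_{w\in\mathcal W}\sum_i(w_i-w_i^0)f^TU_i$. The function $H$ is nonnegative and positively homogeneous.

Number the controls and group them into $\lfloor n_0/2\rfloor$ consecutive pairs. Let $D_l=U_{2l-1}-U_{2l}$, and let $\mathbf U$ be the matrix with rows $U_i^T$. Within each pair, a mass $\varepsilon\min(w^0_{2l-1},w^0_{2l})$ can be moved in either direction without leaving $\mathcal W$. Since $w_i^*\ge1/(K^2n)$, this minimum is at least $1/(K^2n)-|d_{2l-1}|-|d_{2l}|$. By Cauchy–Schwarz,
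$$H(f)\ge\varepsilon\Big\{\frac1{K^2n}\sum_l|f^TD_l|-2|d|\,|\mathbf Uf|\Big\}. \tag{5}$$

*Step 2: three uniform bounds.* Fix $\delta>0$ and write $\omega=\omega(T_\delta)$.

First, $B(L)$ is sub-Gaussian among controls by Jensen's inequality. The treated covariate distribution has density $h/E(h\mid A=0)\le K^2$ with respect to the control distribution. Hence $B-\nu$ among the treated, and $h(B-\nu)$ among controls, are mean-zero sub-Gaussian vectors. Applying (F2) to the two sums in $z_1$, and using $\sum_ih(L_i)\ge n_0/K$, gives
$$E\sup_{T_\delta}|f^Tz_1|\le C\omega/\sqrt n.$$

Second, (F1) gives $E\sup_{T_\delta}|\mathbf Uf|\le C(\sqrt n\,\delta+\omega)$.

Third, $E(f^TD_l)^2=2|f|^2$ and $E(f^TD_l)^4\le C|f|^4$. Hölder's inequality then bounds $E|f^TD_l|$ below by a constant multiple of $|f|$. Symmetrization, the contraction principle and (F2) give
$$E\sup_{T_\delta}\Big|\sum_l\big(|f^TD_l|-E|f^TD_l|\big)\Big|\le C\sqrt n\,\omega .$$

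By Markov's inequality there are $c_1,C_1>0$, depending only on $K$ and $\gamma$, such that with conditional probability at least $1-3\gamma/4$, every $f\in T_\delta$ satisfies
$$|f^Tz_1|\le\frac{C_1\omega}{\sqrt n},\qquad |\mathbf Uf|\le C_1(\sqrt n\,\delta+\omega),\qquad \frac1{K^2n}\sum_l|f^TD_l|\ge c_1|f|-\frac{C_1\omega}{\sqrt n}. \tag{6}$$

*Step 3: localization.* Put $c=\min\{1,\ c_1/(8C_1),\ 1/(3C_1)\}$. Suppose $\delta$ satisfies
$$\omega(T_\delta)\le c\,\varepsilon\delta\sqrt n. \tag{7}$$
Work on the event where (6) holds and $\eta(w^0)=\sqrt n|d|\le c\varepsilon$. Every $f\in T_\delta$ then satisfies
$$f^Tz\le|f^Tz_1|+|d|\,|\mathbf Uf|\le3C_1c\,\varepsilon\delta\le\varepsilon\delta .$$
If also $|f|=\delta$, then (5) gives
$$H(f)\ge\varepsilon\delta(c_1-5C_1c)\ge3C_1c\,\varepsilon\delta\ge f^Tz.$$
Any $f\in\mathcal K$ with $|f|>\delta$ is a positive multiple of such a vector, so $f^Tz-H(f)\le0$ for these $f$ as well. Thus (4) is at most $\varepsilon\delta$, and the optimal value of (1) is at most $r+\varepsilon\delta$.

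Finally, choose
$$x^2=2\log_+\frac{16G}{c^2\varepsilon^2n},\qquad \delta=\frac{2x\sqrt K}{c\,\varepsilon\sqrt n}+\frac1n .$$
Each of the two terms in Lemma 1 is at most $c\varepsilon\delta\sqrt n/2$. Hence (7) holds, and (2) follows. ∎

### Proof of Corollary 1

By (C1), $\sqrt n|w^*|=O_P(1)$. Therefore
$$\eta(\hat w)\le\eta(w^0)+\varepsilon\sqrt n|w^0|=O_P(\varepsilon).$$
Next, $\max_g|\hat\tau_g(\hat w)-\tilde\tau_g|$ is at most $r$ plus the left side of (2). If $G=o(n\varepsilon^2)$, then for each fixed $\gamma$ the logarithm in (2) is eventually zero, which proves (a).

Part (b) follows from (2) and the fact that $\tilde\tau_g-ATT_g=O_P(n^{-1/2})$. For the latter, note that given the exposures this difference is a sum of mean-zero terms with total variance $O(1/n)$, by (C1) and (C2). ∎

## Appendix B. Lower Bounds

Throughout, condition on exposures with $n/4\le m\le3n/4$. This event has probability tending to one, and the distribution of the exposures does not depend on $(j,t)$.

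### B.1 Choice of the sets

Let $\rho_{gj}=\beta_g^T\beta_j=|S_g\cap S_j|/k$. Define
$$\Gamma_{gj}=\rho_{gj}+1(g=j),\qquad \kappa(t)=\frac1{G^2}\sum_{g,j}\Gamma_{gj}\,e^{t^2\rho_{gj}} .$$
The sets will be chosen so that
$$\kappa(t)\le\frac6n+\frac{2e^{t^2}}G\qquad\text{whenever } t^2\le\log(nG). \tag{8}$$
The diagonal terms of $\kappa(t)$ contribute $2e^{t^2}/G$. In scenario (i) there are no other terms.

In scenario (ii), divide the covariates into $k$ blocks of size $n$. Form each $S_g$ independently by drawing one covariate uniformly from each block. For $g\ne j$, $k\rho_{gj}$ is then binomial with parameters $k$ and $1/n$. At $t^2=\log(nG)$ we have $s=e^{t^2/k}\le2$, and $k\le n$ for large $n$. Hence
$$E\big(\rho_{gj}e^{t^2\rho_{gj}}\big)=\frac sn\Big(1+\frac{s-1}n\Big)^{k-1}\le\frac{2e}n\le\frac6n .$$
Fix a choice of sets for which the off-diagonal part of $\kappa$ is at most $6/n$ at this value of $t$. That part is increasing in $t$, so (8) follows.

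### B.2 The main inequality

Fix $t$. Let $\bar P$ be the distribution under which $J$ is uniform on $\{1,\dots,G\}$ and the data follow $P_{J,t}$. Write $\bar E$ for its expectation. Let $\mathbf Y_g$ be the vector of control values of outcome $g$.

**Lemma 2.** *Let $Q$ be any positive semidefinite $n_0\times n_0$ matrix with trace at most one that is computed from the data, possibly with randomization. Then, for a universal constant $C$,*
$$\bar E\,(\mathbf Y_J^TQ\,\mathbf Y_J)^{1/2}\le C\{1+n\kappa(t)\}^{1/2}.$$

*Proof.* Let $X$ be the matrix whose rows are the vectors $(L_i^T,Z_{i1},\dots,Z_{iG})$ of the controls. Let $x_g$ be $\beta_g$ followed by the $g$th unit vector of $\mathbb R^G$. Then $\mathbf Y_g=Xx_g$ and $x_g^Tx_j=\Gamma_{gj}\ge0$. The rows of $X$ are independent, isotropic and sub-Gaussian, and they are independent of the treated data.

Let $E_0$ denote expectation when $t=0$. The likelihood ratio of $P_{j,t}$ to this distribution is
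$$\Lambda_j=\prod_{i:A_i=1}\ \prod_{l\in S_j}(1+\theta L_{il}),$$
which depends only on the treated. It satisfies
$$E_0(\Lambda_g\Lambda_j)=(1+\theta^2)^{mk\rho_{gj}}\le e^{t^2\rho_{gj}}.$$
Define
$$\lambda_j=\frac{\Lambda_j}G,\qquad R_j=\sum_g\Gamma_{gj}\lambda_g,\qquad q_j=\frac1{1+nR_j},\qquad M=\sum_j\lambda_jq_j\,x_jx_j^T .$$

We first bound $\|M\|$. For any $y\in\mathbb R^G$, the inequality between the arithmetic and geometric means gives
$$\Big|\sum_j\sqrt{\lambda_jq_j}\,y_jx_j\Big|^2\le\frac12\sum_{g,j}\Gamma_{gj}\big(\lambda_gq_jy_j^2+\lambda_jq_gy_g^2\big)=\sum_jR_jq_jy_j^2\le\frac{|y|^2}n .$$
Hence $\|M\|\le1/n$. Also $E_0\,\mathrm{tr}M\le2E_0\sum_j\lambda_j=2$.

Apply (F1), conditionally on the treated, with $T$ the image of the unit ball under $M^{1/2}$. This gives
$$E_0\|XMX^T\|\le C\,E_0(n\|M\|+\mathrm{tr}M)\le3C.$$
Changing measure,
$$\bar E\big(q_J\mathbf Y_J^TQ\mathbf Y_J\big)=E_0\,\mathrm{tr}(QXMX^T)\le3C,$$
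$$\bar E\big(q_J^{-1}\big)=1+n\sum_{g,j}\Gamma_{gj}E_0(\lambda_g\lambda_j)\le1+n\kappa(t).$$
The Cauchy–Schwarz inequality completes the proof. ∎

For a data-dependent vector $v\neq0$, take $Q=vv^T/|v|^2$ and $Q=\mathrm{diag}(v_i^2)/|v|^2$. Under $\bar P$,
$$|v^T\mathbf Y_J|+\Big(\sum_iv_i^2Y_{iJ}^2\Big)^{1/2}=|v|\;O_P\big[\{1+n\kappa(t)\}^{1/2}\big], \tag{9}$$
with universal constants in the $O_P$ term.

### B.3 The scenarios satisfy the hypotheses of Corollary 1

For large $n$, $1/2\le h\le2$, so (C1) holds. Condition (C2) holds because the outcomes are linear in independent sub-Gaussian variables and have variance at most 2.

Take equal initial weights, $u_i=1/n_0$. Among controls,
$$E(h-1)^2=(1+\theta^2)^k-1\le2t^2/n,\qquad |u-w^*|^2\le\frac4{n_0^2}\sum_i\{h(L_i)-1\}^2.$$
Hence, uniformly over $\mathcal P$,
$$\eta(u)=O_P\big[\{\log(nG)/n\}^{1/2}\big]=o_P(n^{-1/4}). \tag{10}$$

Take as separate estimates
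$$\hat\mu_g=\frac1m\sum_{i:A_i=1}\beta_g^TL_i+\sum_iu_i(Y_{ig}-\beta_g^TL_i).$$
Given the covariates, $\hat\mu_g-\tilde\mu_g=\sum_i(u_i-w_i^*)Z_{ig}$ is centered normal with variance $\eta(u)^2/n$. Therefore
$$r=O_P\big[\eta(u)\{\log(2G)/n\}^{1/2}\big]=o_P(n^{-1/2}).$$

### B.4 Proof of Theorem 2 and Corollary 2

Under $P_{j,t}$, outcome $g$ has mean $t\rho_{gj}/\sqrt n$ among the treated and mean zero among controls. Its variance is at most 2 in each group. In particular, under $\bar P$,
$$\bar Y_{1J}=t/\sqrt n+O_P(n^{-1/2}). \tag{11}$$

*Part (a).* By (8), $n\kappa(t)\le8/\varepsilon^2$. By (10) and the assumption on $w$, the vector $v=w-u$ satisfies $|v|=O_P(\varepsilon/\sqrt n)$. The left side of (9) is therefore $O_P(n^{-1/2})$.

The same is true with $u$ in place of $v$, by a direct second-moment calculation. It follows that
$$\bar Y_J(w)=O_P(n^{-1/2}),\qquad \sum_iw_i^2Y_{iJ}^2=O_P(1/n).$$
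Also $|w|=O_P(n^{-1/2})$, and the treated part of $se_J(w)^2$ has expectation at most $2/m$. With (11), this gives
$$\hat\tau_J(w)=t/\sqrt n+O_P(n^{-1/2}),\qquad se_J(w)=O_P(n^{-1/2}).$$
Since $t\to\infty$, the event in part (a), with $j=J$, has $\bar P$-probability tending to one. Take $j_n$ to be the index for which its probability is largest.

*Part (b).* Here $n\kappa(t)\le8$. We first show that, with probability tending to one,
$$\#\{g:|v^T\mathbf Y_g|<|v|/10\}\le G/2\qquad\text{for all } v\in\mathbb R^{n_0}. \tag{12}$$
Given the covariates, the vectors $\mathbf Y_g$ are independent and normal with identity covariance. Each falls in a given slab $\{y:|v^Ty|<|v|/10\}$ with probability below $0.08$. A slab is an intersection of two half-spaces, so by Sauer's lemma the slabs pick out at most $\{eG/(n+1)\}^{2(n+1)}$ subsets of $G$ points. By symmetrization and the maximal inequality for finite classes, the expected largest deviation between the empirical and mean proportions is at most $C\{n\log(eG/n)/G\}^{1/2}$. This tends to zero, which proves (12).

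Now suppose that, for some $x>0$, $P_{j,t}\{|\hat\tau_g(w)|>x\}<1/100$ for all $j$ and $g$. For a sufficiently large universal constant $C$, consider the following events under $\bar P$.

1. $|\hat\tau_J(w)|\le x$. This fails with probability at most $0.01+o(1)$.
2. $|\hat\tau_g(w)|\le x$ for at least $7G/8$ outcomes. By Markov's inequality, this fails with probability at most $0.08+o(1)$.
3. $|\bar Y_{1g}|\le C/\sqrt n$ for at least $7G/8$ outcomes. This fails with probability at most $0.1$, because
$$G^{-1}\sum_g\bar E\,\bar Y_{1g}^2\le 2/m+t^2\kappa(t)/n=O(1/n).$$
4. $|\bar Y_{1J}-t/\sqrt n|\le C/\sqrt n$ and $|\bar Y_J(w)|\le C|w|$. By (11) and (9), this fails with probability at most $0.2$.

For large $n$, these four events and (12) occur together with positive probability. On their intersection, events 2 and 3 give $|w^T\mathbf Y_g|\le x+C/\sqrt n$ for at least $3G/4$ outcomes. By (12), one of these outcomes also has $|w^T\mathbf Y_g|\ge|w|/10$. Thus $|w|\le10(x+C/\sqrt n)$.

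Events 1 and 4 then give
$$\frac t{\sqrt n}\le x+\frac C{\sqrt n}+C|w|\le(1+10C)\Big(x+\frac C{\sqrt n}\Big).$$
Since $t\to\infty$, this is impossible for $x=ct/\sqrt n$ with $c=1/(2+20C)$ and $n$ large. ∎

*Corollary 2.* Uniform consistency provides a sequence $\varepsilon\to0$ with $\varepsilon\ge n^{-1/4}$ and $\sup_{P\in\mathcal P}P\{\eta(w)>\varepsilon\}\to0$. Then $G/(n\varepsilon^2)\to\infty$, so Theorem 2(a) applies. On its event, $\sqrt n\,\hat\tau_j(w)\ge t/2$ and $\hat\tau_j(w)\ge(\sqrt t/2)\,se_j(w)$, while $ATT_j=0$. ∎

## Appendix C. Robust Standard Errors

Let $w$ and $w'$ be two sets of weights. Put $d=w-w'$ and $y_{ig}=Y_{ig}-\bar Y_g(w')$, and let $y_g$ be the vector with entries $y_{ig}$. Both sets of weights sum to one, so
$$\hat\tau_g(w)-\hat\tau_g(w')=-d^Ty_g.$$
The triangle inequality gives
$$|se_g(w)-se_g(w')|\le\Big(\sum_id_i^2y_{ig}^2\Big)^{1/2}+|w|\,|d^Ty_g|. \tag{13}$$

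*Proof of (3).* Take $w=\hat w$ and $w'=w^0$, so that $|d_i|\le\varepsilon w_i^0$. The first term in (13) is at most $\varepsilon\,se_g(w^0)$. For the second, $|\hat w|\le2|w^0|$, and Cauchy–Schwarz gives $|d^Ty_g|\le\varepsilon\sqrt n\,se_g(w^0)$. ∎

*Proof of Theorem 3.* Take $w'=w^*$. In the notation of Appendix A, the matrix with columns $y_g$ is
$$\mathbf y=(I-1w^{*T})\mathbf UF^T.$$
By (C1), $\|I-1w^{*T}\|\le1+K^2$. Applying (F1) with $T$ the image of the unit ball under $F^T$ gives
$$\|\mathbf y\|^2=O_P(n\|V\|+\mathrm{tr}V)=O_P(n\|V\|+G).$$
Every row of $\mathbf y$ has norm at most $\|\mathbf y\|$. Hence both $\sum_g(d^Ty_g)^2$ and $\sum_g\sum_id_i^2y_{ig}^2$ are at most
$$|d|^2\|\mathbf y\|^2=\eta(w)^2\|\mathbf y\|^2/n.$$
Since $|w|=O_P(n^{-1/2})$, the result follows on squaring (13) and summing over $g$. ∎
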